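# Unavoidable Local Minima: Optimal Canonicalization Energies under Connected Lie Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Energy-based canonicalization makes a pre-trained model equivariant by minimizing an energy over the orbit of each input. The minimization is usually non-convex, and one may hope that a better energy would remove its local minima. We determine how far this can go when a connected Lie group acts on a manifold. We consider all continuous energies whose minimizers over the group form a non-empty compact set for every input, and we count connected components of local minimizers. The least possible worst-case count equals a packing number of the action, which is one exactly when the action is proper.

We compute this number for the groups studied by Shumaylov et al. (2024), on finite-dimensional families of inputs with compact stabilizers. It is $\binom{n-2}{2}$ for homographies of $n$ labelled points, and $n(n-1)^{d-1}$ for rigid motions of polynomials of degree at most $n$ in $d$ variables. For the connected heat and Burgers' symmetry groups that fix the initial time, it is $n-1$ and $n-2$, on Gaussian-weighted and ordinary polynomials of degree at most $n$ respectively.

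## 1 Introduction

Many learning problems in the sciences have symmetries that the available pre-trained models do not respect. Canonicalization repairs this by moving each input to a standard pose before the model is applied. In the energy-based form of Kaba et al. (2023), the pose of $x$ is found by minimizing $E(g^{-1}x)$ over a group $G$. Shumaylov et al. (2024) extended the approach to non-compact Lie groups. Their method, LieLAC, runs descent in the Lie algebra, and covers homographies as well as point symmetries of partial differential equations (PDEs).

### 1.1 Local Minima in Canonicalization

LieLAC deals with local minima by using several initializations. Its authors report inference that is 5 to 30 times slower, and suggest both better energies and better optimizers as remedies. Lindner et al. (2026) have since compared about twenty scores and nine search methods, while Xu et al. (2026) replace the search with a learned one-shot estimator.

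The known obstructions to continuous canonicalization (Dym et al., 2024) do not count the local minima of an energy. This leaves a basic question: *how many local minima are forced by the group action, whatever the energy?*

### 1.2 Proper and Non-proper Actions

The closest mathematical results concern proper actions and their failure. The global slice theorem of Abels (1974) provides an equivariant pose for every proper action. Archbold and an Huef (2005) study $k$-times convergence, in which a sequence of orbits approaches one orbit in $k$ widely separated places, and relate it to the accumulation of measure.

Our two tools for computing examples adapt these last ideas. Our main construction extends Abels' theorem from one pose to finitely many, and uses that theorem in its final step.

### 1.3 Overview of Contributions

We define a packing number $w(G,X)$ and prove that it is exactly the least worst-case number of components of local minimizers, among continuous energies with non-empty compact frames (Theorem 3.1). It is also the least worst-case number of conflicting poses returned by a locally bounded procedure. We then obtain the following exact values in Section 5.

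| Group (identity component) | Inputs | $w$ |
|---|---|---|
| Affine maps of the plane | $n$ labelled points, not all collinear | $1$ |
| Homographies | $n$ labelled points, some four in general position | $\binom{n-2}{2}$ |
| Heat symmetries fixing $t=0$ | $p(\xi)e^{\alpha\xi^2+\beta\xi}$, where $\deg p\le n$ and $p$ has at least two distinct complex roots | $n-1$ |
| Burgers' symmetries fixing $t=0$ | polynomials of degree between $3$ and $n$ | $n-2$ |
| $\mathrm{SE}(d)$ or $\mathbb R^d$ | polynomials of degree at most $n$ fixed by no non-zero translation, $n\ge2$ | $n(n-1)^{d-1}$ |

In the last row, the lower bound applies to every continuous coercive energy on the space of polynomials, with arbitrarily high barriers between the minima. We know of no earlier exact counts of this kind. Proofs are given in the appendices.

## 2 Preliminaries

**Lie groups.** Throughout, a connected Lie group $G$ acts continuously on a non-empty manifold $X$, assumed Hausdorff and second countable. We fix a maximal compact subgroup $K$, which is connected. The space of *poses* is $Y=G/K$, with base point $o=K$ and a $G$-invariant Riemannian distance $\operatorname{dist}$. Closed balls in $Y$ are compact, and the map $g\mapsto go$ is open and proper.

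A pose $gK$ determines the canonical form $g^{-1}x$ up to $K$. Averaging over $K$ removes this ambiguity.

**Proper actions.** An action on a locally compact space is *proper* if $\{g:gC\cap C\ne\varnothing\}$ is compact for every compact set $C$.

**Theorem 2.1** (Abels, 1974; see also Antonyan, 2012, Theorem 1.4). *If $G$ acts properly on a locally compact, second countable Hausdorff space $Z$, then there is a continuous equivariant map $Z\to Y$.*

The cited statements require $Z/G$ to be paracompact, which holds under these hypotheses.

## 3 General framework for counting local minima

### 3.1 Energies

For $E:X\to[0,\infty)$, write $E_x(g)=E(g^{-1}x)$. We call $E$ *coercive* if its sublevel sets are relatively compact.

**Definition 3.1.** An energy $E$ is *admissible* if it is continuous and the frame $\mathcal F_E(x)=\arg\min_G E_x$ is non-empty and compact for every $x$. A *well* of $E_x$ is a connected component of its set of local minimizers.

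We ask for a minimizer in $G$ because an equivariant model needs a group element to transform its output back. Counting components means that a flat valley is counted only once.

### 3.2 Pose estimators

**Definition 3.2.** A *pose estimator* is a locally bounded map $A:X\to Y$, not necessarily continuous. Its set of poses for $x$ is
$$S_A(x)=\{gA(g^{-1}x):g\in G\}.$$

These are the answers obtained by transforming the input, running $A$, and undoing the transformation. Thus $A$ is equivariant exactly when every $S_A(x)$ is a singleton.

### 3.3 The packing number

**Definition 3.3.** A *gauge* is a continuous function $\rho:X\to[1,\infty)$. Let $B_x(g)\subseteq Y$ be the open ball with centre $go$ and radius $\rho(g^{-1}x)$. Let $\operatorname{pack}(\rho)$ be the supremum of all $k$ such that, for some $x$, there are $k$ pairwise disjoint balls $B_x(g_1),\dots,B_x(g_k)$. Set
$$w=w(G,X)=\min_\rho\operatorname{pack}(\rho)\in\{1,2,\dots,\infty\}.$$

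One can read $\rho(x)$ as the search radius allowed on input $x$. Disjoint balls are then searches on one orbit that cannot meet.

**Theorem 3.1** (Appendix A). *With the convention $\min\varnothing=\infty$,*
$$\min_{E\text{ admissible}}\ \sup_x\#\{\text{wells of }E_x\}\;=\;w\;=\;\min_{A\text{ pose estimator}}\ \sup_x|S_A(x)|.$$
*If $w<\infty$, the first minimum is attained by a coercive energy which, for each $x$, has the form*
$$E_x(g)=\min_{p\in S(x)}\big(c_{x,p}+\operatorname{dist}(go,p)\big),\qquad S(x)\subseteq Y,\quad |S(x)|\le w.\tag{1}$$

**Corollary 3.2** (Appendix A.4). *An admissible energy with a single well for every input exists if and only if the action is proper.*

The lower bound is stable under perturbation of the input. A *trap of depth $\Delta\ge0$* for $E_x$ is a non-empty, relatively compact open set $T\subseteq G$ with $E_x>\inf_T E_x+\Delta$ on $\partial T$.

**Proposition 3.3** (Appendix A.1). *Let $E$ be admissible and let $k\le w$ be finite. For all $x$ in some non-empty open set, $E_x$ has $k$ disjoint traps of depth $0$, each containing a well. If every $E_x$ is coercive on $G$, the same holds for any prescribed depth.*

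### 3.4 Computing the packing number

**Lemma 3.4** (Appendix A.4). *Let $k$ be a positive integer.*

*(a) Suppose that, as $\varepsilon\to0$, the points $(g^a_\varepsilon)^{-1}x_\varepsilon$ converge in $X$ for $a=1,\dots,k$, and $\operatorname{dist}(g^a_\varepsilon o,g^b_\varepsilon o)\to\infty$ for $a\neq b$. Then $w\ge k$. The divergence is automatic if the limits lie in distinct orbits.*

*(b) Suppose there are Borel measures $m_x$ on $Y$ with $m_{gx}=g_*m_x$ and $1\le m_x(Y)\le k$, such that $x\mapsto m_x(B)$ is lower semi-continuous for every open $B$. Then $w\le k$.*

## 4 Practical considerations

**Restarts.** Suppose the action is smooth and the energy is $C^1$. Running a fixed number of gradient steps from finitely many fixed initializations, and keeping the best result, defines a pose estimator. So does any continuous one-shot network. By Theorem 3.1, such a procedure returns at least $w$ poses in the worst case, however large its fixed budget is.

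Random initialization does not remove the obstruction. Call a random pose $A(x)$ *locally tight* if, for every $\eta>0$ and compact $C\subseteq X$, some ball contains $A(x)$ with probability at least $1-\eta$ for all $x\in C$. This covers the procedure above when its initializations are drawn from a fixed distribution.

**Corollary 4.1** (Appendix A.1). *Let $A$ be locally tight, $\eta>0$, and $k\le w$ finite. There are $x$ and $g_1,\dots,g_k$ such that the laws of $g_aA(g_a^{-1}x)$ have pairwise total variation distance at least $1-2\eta$.*

**Global search.** One may instead allow an unbounded search. When the dimension of the group grows, this can be intractable for all energies that satisfy a mild quantitative form of coercivity. Here and below, $\|p\|$ is the sum of the absolute values of the coefficients of a polynomial $p$.

**Proposition 4.2** (Appendix A.5). *Let $E_d$ be an energy on polynomials of degree at most four in $d$ variables. Suppose that, for some polynomial $b$, we have $E_d(p)>E_d(q)+1$ whenever $\|q\|\le1$ and $\|p\|\ge2^{b(d)}$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm, given $d$ and a rational $p$, always finds a translate of $p$ with energy within $1$ of the infimum over translates.*

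## 5 Examples

### 5.1 2D Toy Example

Let $t\in\mathbb R$ act on $\mathbb R^2\setminus\{0\}$ by $(e^tx_1,e^{-t}x_2)$. The points $(1,\varepsilon)$ and $(\varepsilon,1)$ share an orbit, but their limits do not, so $w\ge2$. The admissible energy $\min_i\big|\log|x_i|\big|$ has at most two wells, so $w=2$.

The squared norm, which is the energy of Kempf and Ness (1979), has one well on each hyperbola. It is not admissible, since it has no minimizer on the axes.

### 5.2 Invariant Classification

We consider the two groups of LieLAC's classification experiments, acting on labelled landmarks. For affine maps of non-collinear configurations, the mean and covariance form a continuous equivariant pose, so $w=1$. Homographies behave differently.

**Theorem 5.1** (Appendix B.1). *Let $n\ge4$, and let $X\subset(\mathbb{RP}^2)^n$ consist of the tuples containing four points with no three collinear. Repeated points are allowed. Then $w(\mathrm{PGL}(3,\mathbb R),X)=\binom{n-2}{2}$.*

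The lower bound uses a standard degeneration of orbits (Kapranov, 1993), and the upper bound uses the critical points of Varchenko (1995). The same binomial coefficient appears in Speyer's (2008) bound for matroid subdivisions.

### 5.3 Equivariant PDE evolution

A neural operator receives its data at $t=0$. We therefore take the identity component of the group of symmetries preserving that time, acting on an invariant family of initial conditions. For the heat and Burgers' equations, the actions below come from the formulas of Koval and Popovych (2023), as recalled by Shumaylov et al., by setting their parameter $\beta$ and the time $t$ to zero. We write $\xi$ for the space variable.

#### 5.3.1 Heat equation

The group consists of the maps $u(\xi)\mapsto e^{a\xi^2+b\xi+c}u(\delta\xi+\lambda)$ with $\delta>0$.

**Theorem 5.2** (Appendix B.2). *Let $n\ge2$. Let $X$ consist of the functions $p(\xi)e^{\alpha\xi^2+\beta\xi}$, with coordinates $(p,\alpha,\beta)$, where $p\neq0$ is a real polynomial of degree at most $n$ with at least two distinct complex roots. Then $w=n-1$.*

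#### 5.3.2 Burgers' equation

The group consists of the maps $u(\xi)\mapsto\delta u(\delta\xi+\lambda)+a\xi+b$ with $\delta>0$.

**Theorem 5.3** (Appendix B.3). *Let $n\ge3$, and let $X$ consist of the real polynomials of degree between $3$ and $n$. Then $w=n-2$.*

#### 5.3.3 Allen–Cahn equation

In two dimensions the group is $\mathrm{SE}(2)$. We treat all dimensions together. Let $\mathcal P_{n,d}$ be the space of real polynomials of degree at most $n$ in $d$ variables. A polynomial is fixed by no non-zero translation exactly when its $d$ partial derivatives are linearly independent. Let $X$ be the open set of such polynomials.

**Theorem 5.4** (Appendix B.4). *For $n\ge2$, $d\ge1$, and $G=\mathbb R^d$ or $\mathrm{SE}(d)$,*
$$w(G,X)=n(n-1)^{d-1}.$$
*Moreover, for every continuous coercive $E:\mathcal P_{n,d}\to[0,\infty)$ and every $\Delta\ge0$, there is a non-empty open set of inputs $p$ for which $E_p$ has $n(n-1)^{d-1}$ disjoint traps of depth $\Delta$.*

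Cubic data already force $3\cdot2^{d-1}$ wells. The orbits here are closed, so passing to orbit closures, as in LieLAC's closed canonicalizations, changes nothing.

## 6 Conclusion

For a connected Lie group, the best worst-case number of wells of an admissible energy is a packing number of the action. For the homography and PDE groups above, it grows with the size of the input family even though the group is fixed.

**Future work.** The energy (1) is obtained from an existence proof. Efficiently computable versions would be useful, as would exact values for affine maps and homographies acting on families of images.

**Limitations.** Our bounds concern the worst case. They hold on open sets of inputs, but we do not estimate the probability of those sets under a data distribution. Restricting to an invariant open set on which the action is proper gives $w=1$, at the cost of excluding the remaining inputs. Our families are not the discretized datasets of Shumaylov et al. Finally, a well may be an entire coset of $K$, and requiring isolated minimizers may increase the count.

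## Appendix A Proofs

We repeatedly use the following observation.

**Patching.** Suppose each $z\in X$ has an open neighbourhood $N_z$ and a number $r_z\ge1$. Then there is a gauge $\rho$ such that every $x$ lies in some $N_z$ with $r_z\le\rho(x)$. To see this, average the numbers $r_z$ with a subordinate partition of unity. An average is at least its smallest term.

### A.1 Lower bounds

*Proof of Proposition 3.3.* For each $z$, choose $r_z\ge1$ such that $T_z=\{g:\operatorname{dist}(o,go)<r_z\}$ contains $\mathcal F_E(z)$. Its boundary contains no global minimizer, so $T_z$ is a trap of depth $0$ for $E_z$. If $E_z$ is coercive, a larger radius gives depth $\Delta$. Since $\partial T_z$ is compact, $T_z$ remains such a trap for all inputs in a neighbourhood $N_z$.

Patch the radii into a gauge $\rho$. As $E_x(gh)=E_{g^{-1}x}(h)$, the preimage in $G$ of each ball $B_x(g)$ contains a trap $gT_z$ for $E_x$. Since $\operatorname{pack}(\rho)\ge k$, some $E_x$ has $k$ disjoint traps. They remain traps for nearby inputs.

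It remains to find a well inside a trap $T$. A minimizer $h$ of $E_x$ on $\overline T$ lies in $T$, so it is a local minimizer. There are only countably many local minimum values, because each is the infimum of $E_x$ on a member of a countable base. Hence $E_x$ is constant on every well. The well through $h$ therefore avoids $\partial T$, and lies in $T$ by connectedness. ∎

*Pose estimators and Corollary 4.1.* For a pose estimator $A$, patching gives a gauge with $\rho(x)>\operatorname{dist}(o,A(x))$ for all $x$. Then $gA(g^{-1}x)\in B_x(g)$, so $\sup_x|S_A(x)|\ge\operatorname{pack}(\rho)\ge w$.

If $A$ is locally tight, patching gives a gauge for which this inclusion has probability at least $1-\eta$, for each $x$ and $g$. Choose $k$ disjoint balls $B_x(g_a)$. The $a$-th law gives the $a$-th ball mass at least $1-\eta$, and every other law gives it mass at most $\eta$. ∎

### A.2 From packings to finitely many poses

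**Lemma A.1.** *If $\operatorname{pack}(\rho)=k<\infty$, there are an open set $\Omega\subseteq X$ meeting every orbit and a continuous map $\tau:\Omega\to Y$ such that*
$$S(x)=\{g\tau(g^{-1}x):g^{-1}x\in\Omega\}$$
*has at most $k$ elements for every $x$.*

*Proof.* We first select at most $k$ clusters on each orbit, as in the Vitali covering lemma. We then collapse them by a random walk, which avoids any discontinuous choice of clustering. Write $\rho_x(g)=\rho(g^{-1}x)$.

**Step 1: selecting clusters.** Define
$$m(z)=\min\{\rho_z(h):\operatorname{dist}(o,ho)\le2\rho(z)\},\qquad \psi=\max(2m-\rho,0),\qquad\Omega=\{\psi>0\}.$$
The function $m$ is lower semi-continuous by compactness. It is upper semi-continuous because every feasible $h$ is a limit of strictly feasible ones. Thus $\psi$ is continuous and $\Omega$ is open.

Let $U_x=\{g:g^{-1}x\in\Omega\}$. Then $g\in U_x$ exactly when
$$\rho_x(g)<2\rho_x(h)\quad\text{for all }h\text{ with }\operatorname{dist}(go,ho)\le2\rho_x(g).\tag{2}$$
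Any $g$ with $\rho_x(g)<2\inf\rho_x$ qualifies, so $\Omega$ meets every orbit.

Give $H=Y\times\mathbb R$ the Riemannian metric $e^{-2t}ds_Y^2+dt^2$. Along a path of bounded length, $t$ stays bounded, and hence so does the distance travelled in $Y$. Closed balls in $H$ are therefore compact. The group acts on $H$ through the first factor, properly and by isometries. Put
$$\iota_x(g)=(go,\log\rho_x(g)),\qquad D_x(g,h)=\operatorname{dist}_H(\iota_x(g),\iota_x(h)).$$

Fix $x$ and choose a maximal family $g_1,\dots,g_l\in U_x$ with disjoint balls, so that $l\le k$. For $g\in U_x$, the ball $B_x(g)$ meets some $B_x(g_a)$. Their centres are within twice the larger radius. By (2), applied to the element with the larger radius, the radii differ by a factor less than $2$. Travelling horizontally at the greater height, and then vertically, gives
$$D_x(g,g_a)\le2+\log2<3.\tag{3}$$

**Step 2: a continuous random walk.** Let $J=\binom k2+1$ and $L_j=10^{j+1}$ for $1\le j\le J$. Fix a continuous $\varphi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. With $dh$ a left Haar measure, let $\mu_x(dh)=\psi(h^{-1}x)\,dh$. Define Markov kernels on $U_x$ by
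$$P_j^x(g,dh)=\frac{\varphi(D_x(g,h)/L_j)\,\mu_x(dh)}{\int\varphi(D_x(g,h')/L_j)\,\mu_x(dh')}.$$
The denominator is finite because the cutoff has compact support. It is positive because $\psi(g^{-1}x)>0$.

Start at $g\in U_x$ and take one step with each of $P_1^x,\dots,P_J^x$, in this order. Let $\nu_x(g)$ be the law of the image of the endpoint under $\iota_x$. Its support has diameter at most $4\sum_jL_j\le5L_J$. Left invariance gives
$$\nu_{fx}(fg)=f_*\nu_x(g)\qquad(f\in G).\tag{4}$$

We claim that $\nu_x(g)$ is weakly continuous on $\mathcal U=\{(x,g):g\in U_x\}$. If $F$ is bounded and continuous on $\mathcal U$, then $\psi(h^{-1}x)F(x,h)$ extends by zero to a continuous function on $X\times G$. The cutoff confines $h$ to a compact set, locally uniformly in $(x,g)$. Hence $\int F(x,h)P^x_j(g,dh)$ is again bounded and continuous on $\mathcal U$. Applying this $J$ times, starting from a bounded continuous function of $\iota_x(h)$, proves the claim.

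**Step 3: the walk has at most $k$ final laws.** Fix $x$ and the elements $g_a$ of Step 1. The $J$ intervals $(L_j/2,3L_j]$ are disjoint, so one of them contains none of the distances $D_x(g_a,g_b)$. For this $j$, the relation $D_x(g_a,g_b)\le L_j/2$ is transitive, and is therefore an equivalence relation.

Assign each $g\in U_x$ to the class of a $g_a$ satisfying (3). Two points in the same class have $D_x$-distance at most $L_j/2+6\le L_j$. Two points in different classes have distance greater than $3L_j-6\ge2L_j$. In particular, the classes partition $U_x$ into at most $k$ open sets.

The first $j-1$ steps of the walk cannot leave the starting class $C$. From any point of $C$, step $j$ has the same law $\mu_x|_C/\mu_x(C)$. Thus $\nu_x(g)$ depends only on the class of $g$. The index $j$ depends on $x$, but it enters only this argument and not the definition of $\nu$.

**Step 4: turning laws into poses.** Let $Z$ be the space of probability measures on $H$ whose supports have diameter at most $5L_J$. In the weak topology it is separable and metrizable, and the diameter condition is closed.

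For $\nu\in Z$, choose an open unit ball $B$ with $\nu(B)>0$. The set $\{\nu'\in Z:\nu'(B)>0\}$ is open, and all its members are supported in one compact set. Hence $Z$ is locally compact. By a finite cover, the members of any compact subset of $Z$ are also supported in one compact set. The action on $Z$ is therefore proper, because the action on $H$ is.

Theorem 2.1 gives a continuous equivariant map $b:Z\to Y$. Set $\tau(z)=b(\nu_z(e))$ for $z\in\Omega$, where $e$ is the identity. This map is continuous. By (4), $g\tau(g^{-1}x)=b(\nu_x(g))$, which takes at most $k$ values. ∎

### A.3 The optimal energy

*Proof of Theorem 3.1.* Both lower bounds were proved in Appendix A.1, so assume $w<\infty$. Apply Lemma A.1 with $k=w$, and choose a continuous $c:\Omega\to[0,\infty)$ with compact sublevel sets. On $G\times\Omega$ define
$$\Phi(g,z)=c(z)+\operatorname{dist}(o,g\tau(z)),$$
and let $E(x)=\min\{\Phi(g,z):gz=x\}$.

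A bound on $\Phi$ confines $z$ to a compact set, hence also $\tau(z)$, and hence $g$. So $\Phi$ has compact sublevel sets and the minimum is attained. The map $(g,z)\mapsto gz$ is continuous and open. It sends $\{\Phi\le N\}$ onto $\{E\le N\}$, which is thus compact, and $\{\Phi<N\}$ onto $\{E<N\}$, which is thus open. Therefore $E$ is continuous and coercive.

By invariance of the distance,
$$E_x(h)=\min_{g\in U_x}\big(c(g^{-1}x)+\operatorname{dist}(ho,g\tau(g^{-1}x))\big).$$
Grouping terms by the point $p=g\tau(g^{-1}x)$ gives (1). In particular, $E_x$ is coercive, so $E$ is admissible.

Let $h$ be a local minimizer of $E_x$, and let $p$ attain the minimum in (1) at $h$. The corresponding term is at least $E_x$ everywhere and equals it at $h$. So $h$ locally minimizes $\operatorname{dist}(ho,p)$, which forces $ho=p$. As $E_x$ is right $K$-invariant, its local minimizers form at most $w$ cosets of the connected group $K$. There are thus at most $w$ wells.

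Finally, let $A(x)\in S(x)$ attain the minimum in (1) at the identity. Then $\operatorname{dist}(o,A(x))\le E(x)$, so $A$ is locally bounded. Since $S(gx)=gS(x)$, we have $S_A(x)\subseteq S(x)$. ∎

### A.4 Properness and the two bounds on $w$

*Proof of Corollary 3.2.* By Theorem 3.1, such an energy exists exactly when there is an equivariant pose estimator $A$. For a proper action, Theorem 2.1 supplies one. Conversely, let $C$ be compact, so that $A(C)$ is bounded. If $gC$ meets $C$, then $gA(C)$ meets $A(C)$, which confines $g$ to a compact set. ∎

*Proof of Lemma 3.4.* (a) For any gauge, the radii of the balls $B_{x_\varepsilon}(g^a_\varepsilon)$ stay bounded while their centres separate. The balls are eventually disjoint. If the centres for $a$ and $b$ fail to separate, then $(g^b_\varepsilon)^{-1}g^a_\varepsilon$ converges along a subsequence. Its limit carries the $a$-th limit point to the $b$-th.

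(b) For each $z$, some open ball about $o$ has $m_z$-mass greater than $k/(k+1)$. The same holds for nearby inputs. Patching and equivariance give a gauge with $m_x(B_x(g))>k/(k+1)$ for all $x$ and $g$. Any $k+1$ disjoint balls would have total mass greater than $k$. ∎

### A.5 Global search

*Proof of Proposition 4.2.* We may assume that $b$ has non-negative integer coefficients. The NP-complete Partition problem asks, for positive integers $a_1,\dots,a_d$, whether $a\cdot\sigma=0$ for some $\sigma\in\{\pm1\}^d$. We rescale its standard quartic encoding. With $M=\sum_i a_i$, set
$$q(\xi)=\sum_i(\xi_i^2-1)^2+(a\cdot\xi)^2,\qquad \varepsilon^{-1}=4M^2(9d+M^2)2^{b(d)},\qquad p(\xi)=\varepsilon^{-1}q(\varepsilon\xi).$$

If a solution $\sigma$ exists, expansion gives $\|p(\cdot+\sigma/\varepsilon)\|\le\varepsilon(9d+M^2)\le1$. The algorithm must then return a translate of norm less than $2^{b(d)}$.

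If none exists, then $q\ge1/(4M^2)$ everywhere. Indeed, a smaller value at $\xi$ would put each $\xi_i$ within $1/(2M)$ of its sign $\sigma_i$. The integer $|a\cdot\sigma|$ would then be less than $1/(2M)+1/2\le1$, and hence zero. Every translate of $p$ therefore has constant term at least $2^{b(d)}$. The norm of the output thus decides Partition. ∎

## Appendix B Proofs for the examples

### B.1 Homographies

**Lower bound.** Let $x_\varepsilon$ consist of the coordinate points $e_1,e_2,e_3$ and the points $[1:\varepsilon^{-j}:\varepsilon^{-2j}]$ for $1\le j\le n-3$. For $1\le a\le b\le n-3$, apply $\operatorname{diag}(1,\varepsilon^a,\varepsilon^{a+b})$. This fixes the coordinate points and sends point $j$ to
$$[1:\varepsilon^{a-j}:\varepsilon^{a+b-2j}].$$

The limit is $e_1$ for $j<a$, $e_2$ for $a<j<b$, and $e_3$ for $j>b$. If $a=b$, the remaining limit is $[1:1:1]$. If $a<b$, the remaining limits are $[1:1:0]$ and $[0:1:1]$, which are in general position with $e_1,e_3$. Each limiting configuration therefore lies in $X$.

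The set $\{a,b\}$ consists of the labels whose points differ from the first three, so the limits lie in distinct orbits. There are $\binom{n-2}{2}$ of them, and Lemma 3.4(a) applies.

**Upper bound.** Identify $G$ with $\mathrm{SL}(3,\mathbb R)$, and $Y$ with the positive definite matrices of determinant one under $Q\mapsto gQg^\top$. Represent the points by vectors $v_1,\dots,v_n$. In the affine plane $\{y:v_n\cdot y=1\}$, the equations $v_i\cdot y=0$ define at most $n-1$ lines. For $j\ge2$, the $j$-th line adds at most $j-2$ bounded regions, so there are at most $\binom{n-2}{2}$ such regions.

There is also at least one. Otherwise the lines enclose no triangle and no parallelogram, which leaves two cases.

- If the lines have at least three directions, any three with distinct directions are concurrent. It follows that all the lines are concurrent.
- If they have at most two directions, all but at most one are parallel. These are concurrent with the line at infinity, which corresponds to $v_n$.

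In both cases the points $[v_i]$ lie in the union of a line and a point. This contradicts the definition of $X$.

The function $f(y)=\sum_i\log|v_i\cdot y|$ has negative definite Hessian on each region, since the $v_i$ span $\mathbb R^3$. It has exactly one critical point in each bounded region. It has none in an unbounded region: every point there starts a ray in the region, along which all $|v_i\cdot y|$ are non-decreasing and one has positive slope.

For each critical point $y$, let $Q_y$ be the matrix
$$\sum_i \frac{v_iv_i^\top}{(v_i\cdot y)^2},$$
rescaled to determinant one. Let $m_x$ be the sum of the unit masses at the $Q_y$. This measure does not depend on the scaling of the $v_i$, and it is equivariant. Non-degenerate critical points persist under perturbation, which gives lower semi-continuity. Lemma 3.4(b) finishes the proof. ∎

### B.2 Heat equation

Here $K$ is trivial and $Y=G$.

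**Lower bound.** Take $u_\varepsilon(\xi)=\xi\prod_{l=1}^{n-1}(\xi-\varepsilon^l)$. For $1\le i\le n-1$, a suitable positive multiple of $u_\varepsilon(\varepsilon^i\xi)$ converges to
$$(-1)^{i-1}\xi^{n-i}(\xi-1)\in X.$$
These limits have different degrees, and the action preserves $\deg p$. Hence $w\ge n-1$.

**Upper bound.** If $p$ has $r$ distinct complex roots, then $p'/p$, in lowest terms, has a numerator of degree $r-1$. It therefore has between $1$ and $n-1$ complex zeros, counted with multiplicity, and none is a root of $p$.

For each such zero $\zeta$, let $\lambda=\operatorname{Re}\zeta$, and let $\delta>0$ be the distance from $\zeta$ to the nearest root of $p$. There is a unique group element $g_\zeta^{-1}$ with these two parameters that sends $u$ to a polynomial of norm one. Let $m_u$ be the sum of the unit masses at the $g_\zeta$, with multiplicity.

The element $g_\zeta^{-1}$ is characterized by its result. The transformed function is a polynomial of norm one, and the transformed zero lies on the imaginary axis at distance one from the roots. This gives equivariance.

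By Rouché's theorem, the zeros $\zeta$ persist with multiplicity when $p$ is perturbed. The distance to the nearest root varies continuously, since any additional roots come from infinity. This gives lower semi-continuity, and Lemma 3.4(b) yields $w\le n-1$. ∎

### B.3 Burgers' equation

Again $Y=G$. The second derivative transforms as $u''(\xi)\mapsto\delta^3u''(\delta\xi+\lambda)$.

**Lower bound.** Choose $u_\varepsilon$ with $u_\varepsilon''(\xi)=\varepsilon^{-1}\prod_{l=1}^{n-2}(\varepsilon\xi-l)$. For $1\le i\le n-2$, translate by $i/\varepsilon$ and remove the constant and linear terms. The result converges to
$$\tfrac16\xi^3\prod_{l\ne i}(i-l)\in X.$$
Any two of these transformations differ by an element with $\delta=1$ and $|\lambda|\ge1/\varepsilon$. Lemma 3.4(a) gives $w\ge n-2$.

**Upper bound.** The polynomial $u''$ has between $1$ and $n-2$ complex roots $\zeta$, counted with multiplicity. For each, put $\lambda=\operatorname{Re}\zeta$. The norm $\|\delta^3u''(\delta\,\cdot+\lambda)\|$ increases strictly from $0$ to $\infty$ with $\delta$. It therefore equals one at a unique $\delta$, which depends continuously on $(u,\lambda)$.

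Choose $a,b$ to remove the constant and linear terms of the transformed polynomial, and call the resulting element $g_\zeta^{-1}$. Let $m_u$ be the sum of the unit masses at the $g_\zeta$. As in Appendix B.2, the normalization is a condition on the transformed polynomial and root, so $m_u$ is equivariant. Rouché's theorem gives lower semi-continuity. Lemma 3.4(b) yields $w\le n-2$. ∎

### B.4 Allen–Cahn equation

For both groups $Y=\mathbb R^d$, and the action is $(gp)(\xi)=p(g^{-1}\xi)$.

**Lower bound.** Let $T_n$ be the Chebyshev polynomial. It has $n-1$ non-degenerate real critical points, with values $\pm1$, and it takes each value in $(-1,1)$ at $n$ real points with non-zero derivative. Set
$$q(\xi)=d\,T_n(\xi_1)+\sum_{i=2}^dT_n(\xi_i).$$
Choose critical points $r_2,\dots,r_d$ of $T_n$. Since $|\sum_{i\ge2}T_n(r_i)|<d$, there are $n$ values of $r_1$ with $q(r)=0$. This gives $n(n-1)^{d-1}$ points $r$.

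Let $\Lambda_\varepsilon=\operatorname{diag}(\varepsilon^2,\varepsilon,\dots,\varepsilon)$ and $p_\varepsilon(\xi)=\varepsilon^{-2}q(\Lambda_\varepsilon\xi)$. By Taylor expansion,
$$p_\varepsilon(\xi+\Lambda_\varepsilon^{-1}r)\longrightarrow d\,T_n'(r_1)\,\xi_1+\tfrac12\sum_{i\ge2}T_n''(r_i)\,\xi_i^2.$$
All displayed coefficients are non-zero, so the limit lies in $X$. As $X$ is open and invariant, $p_\varepsilon\in X$ for small $\varepsilon$. The translations $\Lambda_\varepsilon^{-1}r$ separate as $\varepsilon\to0$, so Lemma 3.4(a) gives $w\ge n(n-1)^{d-1}$.

**Upper bound.** We count intersections with random linear spaces, as in Crofton's formula. Fix a rotation-invariant inner product on $\mathcal P_{n,d}$. Let $\ell_1,\dots,\ell_d$ be standard complex Gaussian linear forms on its complexification, and let $c_1,\dots,c_d$ be standard complex Gaussian numbers, all independent. Consider the system
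$$\ell_i\big(p(\cdot+s)\big)=c_i,\qquad i=1,\dots,d,\quad s\in\mathbb C^d.\tag{5}$$
Let $m_p(B)$ be the expected number of solutions with invertible Jacobian and $\operatorname{Re}s\in B$.

For open $B$, this count is lower semi-continuous in $(p,\ell,c)$ by the implicit function theorem. It is thus measurable, and Fatou's lemma shows that $m_p(B)$ is lower semi-continuous in $p$. Translating $p$ translates the solutions, and the law of the forms is rotation-invariant. Hence $m_p$ is equivariant.

The degree-$n$ part of the $i$-th equation, as a polynomial in $s$, is $\ell_i(1)$ times the degree-$n$ part of $p(s)$. Invertible row operations therefore reduce all equations but one to degree at most $n-1$. Bézout's inequality gives $m_p(Y)\le n(n-1)^{d-1}$.

The Jacobian of (5) at $s=0$ is $(\ell_i(\partial_jp))_{ij}$. It is almost surely invertible, because the $\partial_jp$ are linearly independent. The left side of (5) is then a dominant polynomial map $\mathbb C^d\to\mathbb C^d$, so almost every $c$ is a regular value in its image. Thus $m_p(Y)\ge1$, and Lemma 3.4(b) gives the upper bound.

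**Coercive energies.** Orbits of a unipotent algebraic group on an affine variety are closed (Rosenlicht, 1961). For $p\in X$, the stabilizer in $\mathbb C^d$ is trivial, so $s\mapsto p(\cdot+s)$ is a closed embedding. In particular, $\|p(\cdot+s)\|\to\infty$ as $|s|\to\infty$.

If $E$ is continuous and coercive on $\mathcal P_{n,d}$, it follows that $E_p$ is coercive on $G$ for every $p\in X$. The restriction of $E$ to $X$ is then admissible, and Proposition 3.3 gives the last assertion of Theorem 5.4. ∎
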